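\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}

\newcommand{\re}{\mathbb{R}}
\newcommand{\Dt}{\Delta}
\newcommand{\xdt}[1]{x_{\Delta_{#1}}}
\newcommand{\udt}[1]{u_{\Delta_{#1}}}
\newcommand{\qm}{\operatorname{QM}}
\newcommand{\qs}{\operatorname{QM}[G]_{spa}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Smooth Decompositions and Tightness]
{Smooth Decompositions and Tightness of the Sparse Matrix Moment-SOS Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

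\begin{abstract}
Nie, Qu, Tang and Zhang characterized tightness of the sparse matrix Moment-SOS hierarchy by a decomposition of the objective into polynomials from the local quadratic modules. We show that, for every sparsity pattern and almost every objective, the decomposition needs neither polynomials nor sums of squares. We assume archimedeanness and a constraint qualification, but not convexity or the running intersection property.
First, the hierarchy is tight if and only if the objective minus its minimum is a sum of locally nonnegative $C^1$ functions.
Second, it is tight if and only if its error at order $k$ is $o(k^{-6})$.
Third, when the constraints act on disjoint groups of variables, it is tight if and only if it converges. This gives generic tightness for sums of submodular polynomials on arbitrary hypergraphs.
An example shows that $C^1$ cannot be weakened to Lipschitz, and that the third statement fails for coupled constraints.
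\end{abstract}

\maketitle

\section{Introduction}

Let $x=(x_1,\ldots,x_n)$, and let $\Dt_1,\ldots,\Dt_m$ be sets that cover $[n]\coloneqq\{1,\ldots,n\}$. Write $\xdt{i}=(x_j)_{j\in\Dt_i}$. Given polynomials $f_i$ and symmetric matrix polynomials $G_i$ in $\xdt{i}$, consider the problem
\begin{equation}\label{pop}
\left\{\begin{array}{cl}
\min\limits_{x\in\re^n} & f(x)\coloneqq f_1(\xdt{1})+\cdots+f_m(\xdt{m})\\
\mbox{s.t.} & G_i(\xdt{i})\succeq0,\quad i=1,\ldots,m.
\end{array}\right.
\end{equation}
Its feasible set is $K$, its minimum value is $f_{\min}$, and $K_i\coloneqq\{\xdt{i}:G_i(\xdt{i})\succeq0\}$. Let $\qm_i$ be the quadratic module of $G_i$ in $\re[\xdt{i}]$, and let $\qs\coloneqq\qm_1+\cdots+\qm_m$. The sparse SOS relaxation of order $k$ is
\begin{equation}\label{sos}
f_k^{spa}\coloneqq\sup\{\gamma: f-\gamma\in\qm[G]_{spa,2k}\},
\end{equation}
and its dual is the sparse moment relaxation. The notation is explained in Section~\ref{sc:pre}. The hierarchy is \emph{tight} if $f_k^{spa}=f_{\min}$ for some $k$, and it \emph{converges} if $f_k^{spa}\to f_{\min}$.

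Sparse relaxations were introduced in \cite{Waki,Las06}. They converge when each $\qm_i$ is archimedean and the sets $\Dt_i$ have the running intersection property (RIP) \cite{Las06,KM}. The dense hierarchy is tight under standard optimality conditions, and hence generically; see \cite{Nie14} for scalar constraints and \cite{HN} for matrix constraints.

For the sparse hierarchy, Nie, Qu, Tang and Zhang \cite[Theorem~3.1]{NQTZ} proved that $f-f_{\min}\in\qm[G]_{spa,2k}$ if and only if there are $p_i\in\re[\xdt{i}]_{2k}$ with
\begin{equation}\label{old}
p_1+\cdots+p_m+f_{\min}=0,\qquad f_i+p_i\in(\qm_i)_{2k}\quad(i\in[m]).
\end{equation}
They also showed that the order $k$ is tight if and only if, for every $\eps>0$, the same condition can be met with $f_i+p_i+\eps$ in place of $f_i+p_i$ \cite[Theorem~3.4]{NQTZ}. The scalar case is in \cite{NQTZ0}. To use these criteria one has to produce polynomials $p_i$ and certificates for $f_i+p_i$. This is done in \cite{NQTZ0,NQTZ} for convex problems under further conditions, and in \cite{NQTZ0} for finite local varieties. For other nonconvex problems, \cite{NQTZ0} assumes suitable polynomials $p_i$ and imposes optimality conditions on the local problems. Rank tests that certify tightness from a computed solution are given in \cite{Las06,NQTZ,FF}.

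\begin{example}\label{ex:grid}
Let the sets $\Dt_i$ be the edges of a graph, for instance a grid. Minimize
\[
\sum_j g_j(x_j)-\sum_{\{j,l\}\text{ an edge}}J_{jl}\,x_jx_l
\quad\text{over }[-1,1]^n,
\]
where $J_{jl}\ge0$ and the $g_j$ are arbitrary univariate polynomials. The problem is usually nonconvex, and the RIP fails once the graph has a cycle. The relaxation by locally consistent measures is known to be exact \cite{Bach}, and polynomial approximations of its dual converge \cite{BLMMC}. These facts do not give polynomials satisfying \eqref{old}. Theorem~\ref{tm:sub} shows that such polynomials exist generically.
\end{example}

\subsection*{Contribution}
We assume that each $\qm_i$ is archimedean and that a constraint qualification holds at a minimizer. The sparsity pattern is arbitrary. For almost every objective we prove the following (Theorem~\ref{tm:main}).

\begin{itemize}
\item The hierarchy is tight if and only if there are \emph{functions} $p_i\in C^1(\re^{\Dt_i})$ such that
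\begin{equation}\label{smooth}
\boxed{\begin{gathered}
p_1+\cdots+p_m+f_{\min}=0\ \text{ on }\re^n,\\
f_i+p_i\ge0\ \text{ on }K_i,\quad i=1,\ldots,m.
\end{gathered}}
\end{equation}
So both algebraic requirements in \eqref{old} can be dropped, and no second order condition takes their place.

\item The hierarchy is tight if and only if $\liminf_k k^6(f_{\min}-f_k^{spa})=0$. More generally, the degree in the $\eps$-criterion of \cite{NQTZ} may grow like $o(\eps^{-1/6})$, and nonnegativity may replace membership in $\qm_i$.

\item If the constraints act on disjoint groups of variables, then the hierarchy is tight if and only if it converges. The objective may couple the groups in any way.
\end{itemize}

These statements follow from a result that holds for every objective (Theorem~\ref{tm:all}). The regularity in \eqref{smooth} is essential: for an open set of objectives in Example~\ref{ex:res}, there are Lipschitz functions $p_i$ satisfying \eqref{smooth}, and the hierarchy converges without being tight.

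Without the RIP, local measures cannot be glued together, so we argue differently. A failure of \eqref{old} is witnessed by a linear functional that behaves like the generator of a L\'evy process. Exponentiating such a functional is classical in probability \cite{Sato}. Here it produces probability measures whose marginals agree exactly on all overlaps, and these can be tested against functions that are not polynomials.

Section~\ref{sc:pre} collects preliminaries. Section~\ref{sc:tan} studies the functionals just mentioned. The characterizations are proved in Section~\ref{sc:char}. Section~\ref{sc:sub} treats submodular problems, and Section~\ref{sc:ex} contains the counterexample.

\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
Put $\re[x]_{spa}\coloneqq\re[\xdt{1}]+\cdots+\re[\xdt{m}]$. A function of $\xdt{i}$ is also viewed as a function of $x$. The Euclidean norm is $\|\cdot\|$, the nuclear norm is $\|\cdot\|_*$, and $B_\rho$ is the open ball of radius $\rho$ around $0$. The derivative of order $j$ is $D^j$. For a matrix polynomial $G$, we write $\nabla G(u)[d]$ for its derivative at $u$ in the direction $d$. Smooth means $C^\infty$. The letters $C,c$ denote positive constants that may change from line to line.

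\subsection{Quadratic modules and consistent measures}
The module $\qm_i$ consists of the polynomials $\sigma+\sum_jv_j^TG_iv_j$, where $\sigma$ is a sum of squares and the $v_j$ are polynomial vectors, all in $\xdt{i}$. The truncation $(\qm_i)_{2k}$ requires $\deg\sigma\le2k$ and $2\deg v_j+\deg G_i\le2k$. Put $\qm[G]_{spa,2k}\coloneqq\sum_i(\qm_i)_{2k}$. The moment relaxation of order $k$ minimizes $\langle f,y\rangle$ over the linear functionals $y$ on $\sum_i\re[\xdt{i}]_{2k}$ that are nonnegative on $\qm[G]_{spa,2k}$ and satisfy $\langle1,y\rangle=1$. We write $y_\alpha=\langle x^\alpha,y\rangle$.

\emph{Throughout the paper, $K\ne\emptyset$ and each $\qm_i$ is archimedean}, that is, $R-\|\xdt{i}\|^2\in\qm_i$ for some $R$. In particular, each $K_i$ is compact. We use the following consequence of the matrix Positivstellensatz.

\begin{theorem}[Scherer and Hol \cite{SH}]\label{tm:SH}
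If a symmetric matrix polynomial $W$ in $\xdt{i}$ is positive definite on $K_i$, then $v^TWv\in\qm_i$ for every polynomial vector $v$ in $\xdt{i}$.
\end{theorem}

We also use algebraic separation. Suppose a convex cone in a real vector space has an algebraic interior point $e$ and does not contain $g$. Then some linear functional is nonnegative on the cone, positive at $e$, and nonpositive at $g$.

Probability measures $\pi_i$ on $\re^{\Dt_i}$ are \emph{consistent} if $\pi_i$ and $\pi_j$ have the same marginal on $\re^{\Dt_i\cap\Dt_j}$ for all $i,j$. The next lemma is standard.

\begin{lemma}\label{lm:cons}
\begin{enumerate}[(i)]
\item If $q_i(\xdt{i})$ are bounded Borel functions with $\sum_iq_i=0$ on $\re^n$, then $\sum_i\int q_i\,d\pi_i=0$ for all consistent $\pi_i$.
\item The hierarchy converges if and only if $\sum_i\int f_i\,d\pi_i\ge f_{\min}$ for all consistent $\pi_i$ supported in $K_i$.
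\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $J\subseteq[n]$, let $x^J$ be $x$ with the coordinates outside $J$ set to zero. Put $q_{i,J}(x)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}q_i(x^{J'})$. This function depends only on $x_J$, and it vanishes unless $J\subseteq\Dt_i$. Moreover, $\sum_Jq_{i,J}=q_i$ and $\sum_iq_{i,J}=0$. For fixed $J$, all $\pi_i$ with $\Dt_i\supseteq J$ have the same marginal on $\re^J$. Integrate, and sum over $J$.

(ii) Consistent measures on the $K_i$ give a feasible point of every moment relaxation. This proves necessity. Conversely, suppose $f-\gamma\notin\qs$ for some $\gamma<f_{\min}$. By Theorem~\ref{tm:SH}, $1$ is an algebraic interior point of $\qs$ in $\re[x]_{spa}$. So some linear $\ell$ is nonnegative on $\qs$ and has $\ell(1)=1$ and $\ell(f)\le\gamma$. By Theorem~\ref{tm:SH} and the Riesz representation theorem, $\ell$ is given on $\re[\xdt{i}]$ by a probability measure on $K_i$. These measures are consistent, because compactly supported measures are determined by their moments.
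\end{proof}

\subsection{Regular points}
Each $G_i$ comes with a fixed block diagonal structure, possibly with a single block. Let $u\in K$. Choose block diagonal matrices $E_i$ and $U_i$ whose columns are orthonormal bases of the kernel and the range of $G_i(\udt{i})$. Let $\mc V_i$ be the space of symmetric matrices with the block structure of $E_i^TG_iE_i$, and define
\[
A_i:\re^{\Dt_i}\to\mc V_i,\qquad A_id\coloneqq E_i^T\,\nabla G_i(\udt{i})[d]\,E_i .
\]
We call $u$ \emph{regular} if
\begin{enumerate}
\item[(R1)] each $A_i$ is surjective, and
\item[(R2)] there is $d\in\re^n$ with $A_id_{\Dt_i}\succ0$ for all $i$.
\end{enumerate}
For a single block, (R1) is the nondegeneracy condition assumed in \cite[Theorem~5.1]{NQTZ}. For diagonal $G_i$, it is linear independence of the active gradients within $G_i$. Condition (R2) is Robinson's constraint qualification; for concave $G_i$ it follows from Slater's condition. Both hold if the whole constraint system is blockwise nondegenerate at $u$, that is, if $d\mapsto(A_id_{\Dt_i})_i$ is surjective.

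Let $m_j$ be the number of sets $\Dt_i$ that contain $j$. Define
\[
\psi_{u,i}\coloneqq\tr A_i(\xdt{i}-\udt{i})+\kappa\sum_{j\in\Dt_i}\frac{(x_j-u_j)^2}{m_j},
\qquad \psi_u\coloneqq\sum_{i=1}^m\psi_{u,i}.
\]
Then $\psi_u=b(u)^T(x-u)+\kappa\|x-u\|^2$, where $b(u)$ is a semialgebraic function of $u$. By Taylor's formula,
$\|A_i(\xdt{i}-\udt{i})-E_i^TG_i(\xdt{i})E_i\|_*\le C_0\|\xdt{i}-\udt{i}\|^2$
on $K_i$, with $C_0$ independent of $u$ and $i$. We fix $\kappa\coloneqq m(2C_0+1)$. Since $E_i^TG_iE_i\succeq0$ on $K_i$, we get
\begin{equation}\label{psi}
\psi_{u,i}\ge\|A_i(\xdt{i}-\udt{i})\|_*+\|\xdt{i}-\udt{i}\|^2\quad\text{on }K_i.
\end{equation}

Now let $u$ be regular, and translate so that $u=0$. Near $0$, the set $K_i$ is defined by $S_i\succeq0$, where
\[
S_i\coloneqq E_i^TG_iE_i-E_i^TG_iU_i\,(U_i^TG_iU_i)^{-1}\,U_i^TG_iE_i\in\mc V_i
\]
is the Schur complement. It satisfies $S_i(x)=A_ix+O(\|x\|^2)$. So every $d$ with $A_id\succ0$ is a feasible direction for $K_i$. The set of such $d$ is invariant under adding $\ker A_i$. Hence, by (R1),
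\begin{equation}\label{kkt}
h\in\re[\xdt{i}],\ \ h\ge h(0)\text{ on }K_i
\quad\Longrightarrow\quad
\nabla h(0)=A_i^*\Lambda\ \text{ for some }0\preceq\Lambda\in\mc V_i .
\end{equation}
In the same way, (R2) shows that if $0$ minimizes $f$ on $K$, then $\nabla f(0)=\sum_iA_i^*\Lambda_i$ for some $\Lambda_i\in\mc V_i$.

Let $\mc C_i\coloneqq\{d:A_id\succeq0\}$. A \emph{chart} for $K_i$ is a smooth diffeomorphism $\Phi_i$ of $\re^{\Dt_i}$ such that $\Phi_i(0)=0$, $D\Phi_i(0)=I$, all derivatives of positive order of $\Phi_i$ and $\Phi_i^{-1}$ are bounded, and
\begin{equation}\label{chart}
\Phi_i(K_i)\cap B_\rho=\mc C_i\cap B_\rho\quad\text{for some }\rho>0.
\end{equation}
Charts exist. Let $A_i^+$ be a right inverse of $A_i$, let $\beta$ be a smooth compactly supported function equal to $1$ near $0$, and put
\[
\Phi_i(x)=x+\beta(x/r)\,A_i^+\big(S_i(x)-A_ix\big).
\]
For small $r$ we have $\|D\Phi_i-I\|\le1/2$ everywhere, and $A_i\Phi_i=S_i$ near $0$.

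The constraints are in \emph{product form} if $[n]$ is partitioned into groups $I_l$, each $\Dt_i$ is a union of groups, and
\[
G_i=\diag\big(H_l(x_{I_l}):I_l\subseteq\Dt_i\big)
\]
for matrix polynomials $H_l$. Boxes and products of balls or spectrahedra have this form. In this case we fix one chart for each set $\{H_l\succeq0\}$, and we let $\Phi_i$ be the product of the charts with $I_l\subseteq\Dt_i$.

\subsection{Compound Poisson vectors}
Let $\nu$ be a finite measure on $\re^d$. For $s>0$, its \emph{compound Poisson vector} $Z_s$ is the sum of the points of a Poisson process with intensity $s\nu$. These points are called jumps. We have
\begin{equation}\label{cf}
\E\,e^{\mathrm i\xi^TZ_s}=\exp\Big(s\int(e^{\mathrm i\xi^Tz}-1)\,d\nu\Big).
\end{equation}
Call $\nu$ \emph{$M$-bounded} if it is supported in $B_M$, $\|\int z\,d\nu\|\le M$ and $\int\|z\|^2d\nu\le M$. Its total mass may be arbitrarily large.

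\begin{lemma}\label{lm:poi}
Let $\nu$ be $M$-bounded, and let $F$ be smooth with $\|D^jF(z)\|\le B(1+\|z\|)^q$ for $0\le j\le4$. Then, for $0<s\le1$,
\[
\Big|\E F(Z_s)-F(0)-s\int(F-F(0))\,d\nu\Big|\le CBs^2,
\]
where $C$ depends only on $d,M,q$. In particular, $\E\|Z_s\|^2=O(s)$.
\end{lemma}

\begin{proof}
Let $\mc DF(z)=\int(F(z+y)-F(z))\,d\nu(y)$, so that $\frac{d}{ds}\E F(Z_s)=\E\,\mc DF(Z_s)$. Taylor's formula bounds $|\mc DF(z)|$ by $M$ times the supremum of $\|DF\|+\|D^2F\|$ on $z+B_M$. Since $\mc D$ commutes with differentiation, $|\mc D^2F(z)|\le CB(1+\|z\|)^q$. For $\|\xi\|\le1$, the quantity $\E e^{\xi^TZ_s}=\exp(s\int(e^{\xi^Tz}-1)d\nu)$ is bounded in terms of $M$. So the moments of $Z_s$ are bounded in terms of $d$ and $M$, and $|\frac{d^2}{ds^2}\E F(Z_s)|\le CB$ on $[0,1]$.
\end{proof}

\section{Tangent functionals}\label{sc:tan}

In this section $u$ is a regular point, and we take $u=0$ in the proofs. Let
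\[
\mc P_i\coloneqq\{h\in\re[\xdt{i}]:h(\udt{i})=0,\ h\ge0\text{ on }K_i\}.
\]
A \emph{tangent functional} at $u$ is a linear functional $L$ on $\re[x]_{spa}$ that satisfies $L(1)=0$ and is nonnegative on every $\mc P_i$.

The first lemma is essentially known. For one block it follows from \cite{HN}, and for scalar constraints from \cite{Nie14}, which builds on work of Marshall and Scheiderer. We give a proof that covers every block structure.

\begin{lemma}\label{lm:cert}
If $h\in\mc P_i$ and $t>0$, then $h+t\psi_{u,i}\in\qm_i$.
\end{lemma}

\begin{proof}
We drop the index $i$ and write $x$ for $\xdt{i}$. Let $g=h+t\psi_{u,i}$. By \eqref{psi} and \eqref{kkt}, $g\ge t\|x\|^2$ on $K_i$ and $\nabla g(0)=A^*\Lambda$ with $\Lambda\succ0$. Thus $g-\langle\Lambda,S\rangle=q+O(\|x\|^3)$ for a quadratic form $q$. By (R1), the set $\{S=0\}$ is near $0$ a manifold in $K_i$ with tangent space $\ker A$. So $q$ is positive definite on $\ker A$. By Finsler's lemma, $q+2\eta\tr(\Lambda(Ax)^2)$ is positive definite for some $\eta>0$.

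Put $P=E-U(U^TG(0)U)^{-1}U^T\nabla G(0)[x]E$. Then $P^TGP=S+O(\|x\|^3)$. The polynomial
\[
\sigma_0\coloneqq\tr\Big(\Lambda^{1/2}(I-\eta Ax)\,P^TGP\,(I-\eta Ax)\Lambda^{1/2}\Big)
\]
lies in $\qm_i$, and it equals $\langle\Lambda,S\rangle-2\eta\tr(\Lambda(Ax)^2)+O(\|x\|^3)$. Hence $g-\sigma_0$ vanishes to second order at $0$ and has a positive definite Hessian there.

Take $R>\max_{K_i}\|x\|^2$, and put $\sigma=(1-\|x\|^2/R)^{2N}\sigma_0\in\qm_i$. Then $\sigma-\sigma_0=O(\|x\|^3)$ and $0\le\sigma\le\sigma_0$ on $K_i$. Outside any neighborhood of $0$, $\sigma\to0$ uniformly on $K_i$ as $N\to\infty$. So for large $N$ we have $g-\sigma>0$ on $K_i\setminus\{0\}$, and $g-\sigma=x^TW(x)x$ for a symmetric matrix polynomial $W$ with $W(0)\succ0$.

For $x\in K_i$ and $\|v\|=1$, the nonnegative quantity $v^T(\|x\|^2I-xx^T)v$ vanishes only if $x=0$ or $v$ is parallel to $x$. In both cases $v^TW(x)v>0$. By compactness, $W'=W+\eta'(\|x\|^2I-xx^T)$ is positive definite on $K_i$ for large $\eta'$. Theorem~\ref{tm:SH} gives $g-\sigma=x^TW'x\in\qm_i$.
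\end{proof}

\begin{proposition}\label{pr:dual}
Let $u$ be a regular minimizer of \eqref{pop}. Then
\begin{equation}\label{reg}
f-f_{\min}+t\psi_u\in\qs\quad\text{for every }t>0
\end{equation}
if and only if $L(f)\ge0$ for every tangent functional $L$ at $u$.
\end{proposition}

\begin{proof}
We may assume $f_{\min}=0$. If \eqref{reg} holds, then the summands in $\qm_i$ all vanish at $u$, so they lie in $\mc P_i$. Thus $L(f)+tL(\psi_u)\ge0$ for all $t>0$, and $L(f)\ge0$.

For the converse, let $\mc U_i$ be the space of $h\in\re[\xdt{i}]$ with $h(0)=0$ and $\nabla h(0)\in\operatorname{range}A_i^*$. It contains $\mc P_i$ by \eqref{kkt}. By \eqref{psi}, each $h\in\mc U_i$ satisfies $|h|\le C\psi_{u,i}$ on $K_i$ for some $C$. So $\psi_u$ is an algebraic interior point of $\mc P\coloneqq\sum_i\mc P_i$ in $\mc U\coloneqq\sum_i\mc U_i$. Also $f\in\mc U$, because $\nabla f(0)=\sum_iA_i^*\Lambda_i$ gives
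\[
f=\sum_i\big(f_i-f_i(0)-\nabla f_i(0)^T\xdt{i}+\langle\Lambda_i,A_i\xdt{i}\rangle\big).
\]
Suppose $f+t\psi_u\notin\mc P$ for some $t>0$. Separation gives a linear $L$ on $\mc U$ that is nonnegative on $\mc P$ and has $L(f)\le-tL(\psi_u)<0$. Since $1\notin\mc U$, it extends to a tangent functional, which contradicts the hypothesis. Hence, for every $t>0$, we can write $f+t\psi_u=\sum_ih_i$ with $h_i\in\mc P_i$. By Lemma~\ref{lm:cert}, $f+2t\psi_u=\sum_i(h_i+t\psi_{u,i})\in\qs$.
\end{proof}

For the rest of the section, fix a tangent functional $L$ at $u=0$.

\begin{lemma}\label{lm:meas}
There are $M>0$ and $M$-bounded measures $\mu_i^N$ on $K_i$, for $N\ge2$, such that
\[
L_i(g)\coloneqq\lim_{N\to\infty}\int(g-g(0))\,d\mu_i^N
\]
exists for every smooth $g$ on $\re^{\Dt_i}$. If $g$ is a polynomial, then $L_i(g)=L(g)$. If $g$ depends only on $x_{\Dt_i\cap\Dt_j}$, then $L_i(g)=L_j(g)$.
\end{lemma}

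\begin{proof}
Consider the space of polynomials in $\re[\xdt{i}]_N$ that vanish at $0$. By the bipolar theorem, the restriction of $L$ to this space is a limit of nonnegative combinations of evaluations at points of $K_i$. Choose such a combination $\mu_i^N$ that is within $1/N$ of $L$ on each monomial of degree $1,\ldots,N$. These measures are $M$-bounded for a common $M$, and the claim for polynomials holds.

By Taylor's formula, $|\int(g-g(0))\,d\mu_i^N|$ is at most a constant, independent of $N$, times the $C^2$ norm of $g$ on the cube $[-M,M]^{\Dt_i}$. Polynomials are dense in this norm, and a function of $x_{\Dt_i\cap\Dt_j}$ can be approximated by polynomials in the same variables. The remaining claims follow.
\end{proof}

Fix charts $\Phi_i$. Choose $\delta>0$ such that $\|\Phi_i(x)\|\le\rho/2$ whenever $\|x\|\le\delta$, where $\rho$ satisfies \eqref{chart} for all $i$. For given $i$ and $N$, let $(Y_s,Z_s)$ be the compound Poisson vector of the image of $\mu_i^N$ under $x\mapsto(x,\Phi_i(x))$. Put
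\[
X_s\coloneqq\Phi_i^{-1}(Z_s).
\]
Split $Z_s=Z_s'+Z_s''$ into the independent sums of the \emph{small} jumps, which have $\|x\|\le\delta$, and the \emph{large} jumps. Small jumps lie in the convex cone $\mc C_i$, so $Z_s'\in\mc C_i$. Note that
\begin{equation}\label{mass}
\mu_i^N\{\|x\|>\delta\}\le M/\delta^2,
\end{equation}
and that $\Phi_i(x)=x+O(\|x\|^2)$. So the measures that define $(Y_s,Z_s)$ and $Z_s'$ are $M'$-bounded, with $M'$ independent of $N$.

The next lemma is the key step. The vectors $Y_s$ are consistent in the limit, the vectors $X_s$ are almost feasible, and the two are close.

\begin{lemma}\label{lm:exp}
The estimates below hold for $0<s\le1$, uniformly in $N$.
\begin{enumerate}[(i)]
\item $\|\E(Y_s-X_s)\|=O(s^2)$ and $\E\|Y_s-X_s\|^2=O(s^2)$.
\item $\E\dist(X_s,K_i)=O(s^{3/2})$.
\item If $g$ is smooth with compact support, or more generally is bounded together with all its derivatives, then both $\E g(Y_s)$ and $\E g(X_s)$ equal $g(0)+s\int(g-g(0))\,d\mu_i^N+O(s^2)$.
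\item As $N\to\infty$, the laws of $Y_s$ and $X_s$ converge weakly to probability measures $\pi_i^s$ and $\hat\pi_i^s$. The $\pi_i^s$ are consistent. If the constraints are in product form, then the $\hat\pi_i^s$ are consistent too.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The map $(y,z)\mapsto y-\Phi_i^{-1}(z)$ vanishes at $0$ and at every jump. Apply Lemma~\ref{lm:poi} to its coordinates and to their squares.

(ii) Since $\Phi_i^{-1}$ is Lipschitz, it suffices to bound the expectation of $\dist(Z_s,\Phi_i(K_i))$. Let $F(z)=\|z\|(1-\beta(z))$, where $\beta$ is smooth, $0\le\beta\le1$, $\beta=1$ on $B_{\rho/2}$, and $\beta=0$ outside $B_\rho$. We condition on the number of large jumps and use \eqref{mass}.
\begin{itemize}
\item If there is none, then $Z_s=Z_s'\in\mc C_i$, and by \eqref{chart} the distance is at most $F(Z_s')$. Since $F$ vanishes at all small jumps, Lemma~\ref{lm:poi} gives $\E F(Z_s')=O(s^2)$.
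\item If there is exactly one, then $Z_s''\in\Phi_i(K_i)$, and the distance is at most $\|Z_s'\|$. This event has probability $O(s)$, and $\E\|Z_s'\|=O(s^{1/2})$.
\item If there are $j\ge2$, then the distance is at most $\|Z_s'\|+Cj$. This event has probability at most $(sM/\delta^2)^j/j!$, so these cases contribute $O(s^2)$ in total.
\end{itemize}

(iii) Apply Lemma~\ref{lm:poi} to $g(y)$ and to $g(\Phi_i^{-1}(z))$.

(iv) The second moments of $Y_s$ and $Z_s$ are bounded in $N$. By \eqref{cf} and Lemma~\ref{lm:meas}, their characteristic functions converge to
\[
\exp\big(sL_i(e^{\mathrm i\xi^Tx})\big)\quad\text{and}\quad\exp\big(sL_i(e^{\mathrm i\xi^T\Phi_i(x)})\big).
\]
So the laws converge weakly. If $\xi$ is supported in $\Dt_i\cap\Dt_j$, then the first expression is the same for $i$ and $j$, by Lemma~\ref{lm:meas}. Thus the $\pi_i^s$ are consistent. In product form, $\Dt_i\cap\Dt_j$ is a union of groups, and the charts act group by group. So the second expression is also the same for $i$ and $j$, and applying the maps $\Phi_i^{-1}$ preserves consistency.
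\end{proof}

\section{Characterizations of tightness}\label{sc:char}

We begin with the statement that holds for every objective.

\begin{theorem}\label{tm:all}
Let $u$ be a regular minimizer of \eqref{pop}. Suppose that one of the following holds.
\begin{enumerate}
\item[(S)] There are $p_i\in C^1(\re^{\Dt_i})$ satisfying \eqref{smooth}.
\item[(A)] Along an infinite sequence of orders $k$, there are $p_i\in\re[\xdt{i}]_{2k}$ and $\eps_k>0$ such that
\[
\boxed{\begin{gathered}
p_1+\cdots+p_m+f_{\min}=0,\qquad k^6\eps_k\to0,\\
f_i+p_i+\eps_k\ge0\ \text{ on }K_i,\quad i=1,\ldots,m.
\end{gathered}}
\]
\item[(C)] The constraints are in product form, and the hierarchy converges.
\end{enumerate}
Then $f-f_{\min}+t\psi_u\in\qs$ for every $t>0$. In product form, this conclusion is equivalent to convergence.
\end{theorem}

\begin{proof}
We have $C-\psi_u\in\qs$ for large $C$. So \eqref{reg} implies convergence, and the last sentence follows from the rest.

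Assume $u=0$ and $f_{\min}=0$. Let $L$ be a tangent functional at $0$. By Proposition~\ref{pr:dual}, it suffices to show that $L(f)\ge0$. Let $\chi:\re^n\to\re^n$ apply to each coordinate one smooth compactly supported function, which is the identity on an interval containing all coordinates of all points of the $K_i$. Put $\tilde f_i=f_i\circ\chi$. This is a function of $\xdt{i}$ that equals $f_i$ on $K_i$. By Lemma~\ref{lm:exp}(iii) and (iv),
\begin{equation}\label{val}
\sum_i\int\tilde f_i\,d\pi_i^s=sL(f)+O(s^2),\qquad
\sum_i\int\tilde f_i\,d\hat\pi_i^s=sL(f)+O(s^2).
\end{equation}

\smallskip\noindent\emph{Case (S).}
Put $h_i=(f_i+p_i)\circ\chi$. This function is bounded, has a bounded continuous gradient, and is nonnegative on $K_i$. Let
$\omega(r)=\sup_{\|x\|\le r}\|\nabla h_i(x)-\nabla h_i(0)\|$. The mean value theorem gives
\[
\E h_i(Y_s)\ge\E h_i(X_s)+\nabla h_i(0)^T\E(Y_s-X_s)
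-\E\big[\|Y_s-X_s\|\,\omega(\|Y_s\|+\|Y_s-X_s\|)\big].
\]
The first term on the right is at least $-C\,\E\dist(X_s,K_i)\ge-Cs^{3/2}$. The second is $O(s^2)$. The function $\omega$ is bounded and tends to $0$ at $0$, and the second moment of its argument is $O(s)$. So the Cauchy--Schwarz inequality and Lemma~\ref{lm:exp}(i) show that the third term is $o(s)$. All these bounds are uniform in $N$. Therefore $\int h_i\,d\pi_i^s\ge-o(s)$ as $s\to0$.

Since $\sum_i(h_i-\tilde f_i)=0$ on $\re^n$, Lemma~\ref{lm:cons}(i) and \eqref{val} give
\[
sL(f)+O(s^2)=\sum_i\int h_i\,d\pi_i^s\ge-o(s).
\]
Hence $L(f)\ge0$.

\smallskip\noindent\emph{Case (C).}
For each group, choose a Borel nearest point map onto $\{H_l\succeq0\}$. The product of these maps over $I_l\subseteq\Dt_i$ is a nearest point map onto $K_i$. Let $\pi_i$ be the image of $\hat\pi_i^s$ under this product. The $\pi_i$ are consistent and are supported in $K_i$. By Lemma~\ref{lm:exp}(ii) and weak convergence, $\int\dist(\cdot,K_i)\,d\hat\pi_i^s=O(s^{3/2})$. As $\tilde f_i$ is Lipschitz, Lemma~\ref{lm:cons}(ii) and \eqref{val} give
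\[
0\le\sum_i\int f_i\,d\pi_i=sL(f)+O(s^{3/2}).
\]
Hence $L(f)\ge0$.

\smallskip\noindent\emph{Case (A).}
Let $k$ be a large member of the sequence, and put $\sigma_i=f_i+p_i+\eps_k$. The constants below do not depend on $k$ or $N$. Since $\sum_i\sigma_i=f+m\eps_k$, we have $0\le\sigma_i\le C\|x\|+m\eps_k$ on $K$. We first show that
\begin{equation}\label{der}
\|D^j\sigma_i(x)\|\le Ck^{2j-2}\quad\text{for }\|x\|\le ck^{-2},\ 0\le j\le4.
\end{equation}

By (R2), there is a basis $d^1,\ldots,d^n$ of $\re^n$ with $A_id^j_{\Dt_i}\succ0$ for all $i,j$. After scaling the basis down, $x=\sum_jz_jd^j$ lies in $K$ for all $z\in[0,1]^n$. Put $\zeta=(z_1+\cdots+z_n)/n$ and
\[
w(\zeta)=\frac{1-T_k(1-2\zeta)}{2k^2\zeta},
\]
where $T_k$ is the Chebyshev polynomial. Then $w(0)=1$, and $0\le w\le1$ and $\zeta w\le k^{-2}$ on $[0,1]$. So $0\le w\sigma_i\le Ck^{-2}$ for $z\in[0,1]^n$.

By Bernstein's growth lemma, a univariate polynomial of degree at most $3k$ that is bounded by $1$ on $[0,1]$ is bounded by an absolute constant on the complex disc of radius $k^{-2}$ around $0$. Apply this in each variable. We get $|w\sigma_i|\le Ck^{-2}$ and $|w|\le C$ on the polydisc $|z_j|\le k^{-2}$. By the Schwarz lemma, $|w|\ge1/2$ on a polydisc of radius $ck^{-2}$, so $|\sigma_i|\le Ck^{-2}$ there. Cauchy's estimates give \eqref{der}.

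Next let $F(z)=\sigma_i(\Phi_i^{-1}(z))\,\beta(k^2z)$. Here $\beta$ is a fixed smooth function with $0\le\beta\le1$ and $\beta(0)=1$, whose support is so small that \eqref{chart} and \eqref{der} apply on the support of $F$. Then
\[
\|D^jF\|\le Ck^6\ \ (j\le4),\qquad F\ge0\text{ on }\mc C_i,\qquad F\circ\Phi_i\le\sigma_i\text{ on }K_i,
\]
and $F(0)=\sigma_i(0)\le m\eps_k$. Since $Z_s'\in\mc C_i$, Lemma~\ref{lm:poi} gives
\[
0\le\E F(Z_s')\le m\eps_k+s\int_{\|x\|\le\delta}(\sigma_i-\sigma_i(0))\,d\mu_i^N+Ck^6s^2 .
\]
By \eqref{mass}, the integral of $\sigma_i-\sigma_i(0)$ over $\|x\|>\delta$ is at least $-C\eps_k$. Letting $N\to\infty$, we obtain $L(\sigma_i)\ge-C(\eps_k/s+k^6s)$ for $0<s\le1$. Take $s=\eps_k^{1/2}k^{-3}$ and sum over $i$. This gives $L(f)\ge-C(k^6\eps_k)^{1/2}$, and the right side tends to $0$.
\end{proof}

The perturbation $t\psi_u$ can be removed for almost every objective. Fix $G_1,\ldots,G_m$. Let $\mc F\subseteq\re[x]_{spa}$ be a finite dimensional affine space that is invariant under adding linear forms and multiples of $\|x\|^2$. One example is the space of all sparse polynomials of degree at most $d$, where $d\ge2$. Another is $\{f_0+c^Tx+\tau\|x\|^2:(c,\tau)\in\re^{n+1}\}$ for a fixed $f_0$.

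\begin{theorem}\label{tm:main}
There is a Lebesgue null set $\mc N\subseteq\mc F$ with the following property. If $f\in\mc F\setminus\mc N$ has a regular minimizer $u$, then these conditions are equivalent:
\begin{enumerate}[(i)]
\item $f-f_{\min}\in\qs$, that is, \eqref{old} holds for some $k$;
\item the hierarchy is tight;
\item $\liminf_{k\to\infty}k^6(f_{\min}-f_k^{spa})=0$;
\item condition \textup{(A)} holds;
\item there are $C^1$ functions $p_i$ satisfying \eqref{smooth}.
\end{enumerate}
If the constraints are in product form, they are also equivalent to
\begin{enumerate}[(i)]\setcounter{enumi}{5}
\item the hierarchy converges.
\end{enumerate}
When they hold, $u$ is the only minimizer. Moreover, for all large $k$, every minimizer $y$ of the moment relaxation has $y_\alpha=u^\alpha$ for $|\alpha|\le k+1$, so it has a flat truncation of rank one.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii), (v) and (vi), and (ii) implies (iii). Suppose (iii) holds. Along a suitable sequence of orders, write $f-f_k^{spa}+k^{-7}=\sum_i\sigma_i$ with $\sigma_i\in(\qm_i)_{2k}$. Then $\eps_k=(f_{\min}-f_k^{spa}+k^{-7})/m$ and $p_i=\sigma_i-f_i-\eps_k$ satisfy (A).

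By Theorem~\ref{tm:all}, each of (iv), (v) and, in product form, (vi) implies \eqref{reg}. We construct $\mc N$ so that \eqref{reg} implies
\begin{equation}\label{strict}
f-f_{\min}-t\psi_u\in\qs\quad\text{for some }t>0.
\end{equation}
Since $\psi_u\in\qs$ by Lemma~\ref{lm:cert}, this gives (i).

Let $v_u=\psi_u-\psi_u(0)$. It is a nonzero direction in $\mc F$. Define
\begin{align*}
\mc T&=\{(u,f)\in K\times\mc F: u\text{ is regular},\ f-f(u)\in\qs\},\\
\mc B&=\{(u,f): (u,f+tv_u)\in\mc T\text{ and }(u,f-tv_u)\notin\mc T\text{ for all }t>0\}.
\end{align*}
Let $\mc N$ be the projection of $\mc B$ to $\mc F$. For $f\notin\mc N$, \eqref{reg} implies \eqref{strict} by definition. It remains to show that $\mc N$ is null.

The set $\mc T$ is a countable union of semialgebraic sets, and it is stable under adding positive multiples of $v_u$ to $f$. So it suffices to use rational $t$ in the definition of $\mc B$, and $\mc B$ is Borel. For fixed $u$, each line in $\mc F$ with direction $v_u$ contains at most one $f$ with $(u,f)\in\mc B$.

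Partition the semialgebraic set $K$ into finitely many smooth manifolds. Let $\mc M$ be one of them, with tangent spaces $T_u\mc M$, and put
\[
\Gamma=\{(u,f)\in\mc M\times\mc F:\nabla f(u)\perp T_u\mc M\}.
\]
Since $\mc F$ is invariant under adding linear forms, $\Gamma$ is a smooth affine bundle over $\mc M$ with fibers of dimension $\dim\mc F-\dim\mc M$. Thus $\dim\Gamma=\dim\mc F$.

If $(u,f)\in\mc B$, then $u$ minimizes $f$ on $K$. So the part of $\mc B$ over $\mc M$ lies in $\Gamma$. A regular point $u$ also minimizes $\psi_u$ on $K$, so $v_u$ is parallel to the fiber over $u$. By Fubini's theorem, $\mc B$ is null in each fiber, and hence in $\Gamma$. A smooth map between manifolds of equal dimension sends null sets to null sets. Therefore $\mc N$ is null.

Finally, \eqref{psi} and Lemma~\ref{lm:cert} give $2\psi_{u,i}-\|\xdt{i}-\udt{i}\|^2\in\qm_i$. Together with \eqref{strict}, this yields
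\[
f-f_{\min}-\frac t2\sum_i\|\xdt{i}-\udt{i}\|^2\in\qm[G]_{spa,2k}
\]
for large $k$. So $u$ is the only minimizer, and every optimal $y$ has $\langle(x_j-u_j)^2,y\rangle=0$ for all $j$. By the Cauchy--Schwarz inequality, $\langle(x_j-u_j)q,y\rangle=0$ for $j\in\Dt_i$ and $q\in\re[\xdt{i}]_k$. Induction on $|\alpha|$ gives $y_\alpha=u^\alpha$ for $|\alpha|\le k+1$.
\end{proof}

\begin{remark}
The null set cannot be avoided, even for $m=1$. For the Motzkin form on the unit ball, \eqref{smooth} holds with $p_1=0$, but the hierarchy is not tight \cite{Nie14}. In fact \eqref{smooth} always holds when $m=1$, and Theorem~\ref{tm:main} then becomes a statement of generic finite convergence, as in \cite{Nie14,HN}. For convex $f_i$ and concave $G_i$, the affine functions constructed in \cite[Theorem~5.1]{NQTZ} satisfy \eqref{smooth}.
\end{remark}

\section{Submodular sparse optimization}\label{sc:sub}

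We now give a class of nonconvex problems that are tight on every sparsity pattern. Let $G_i=\diag(1-x_j^2:j\in\Dt_i)$. Then $K=[-1,1]^n$, the constraints are in product form, and every feasible point is regular. The polynomial $f_i$ is \emph{submodular} if $\partial^2f_i/\partial x_j\partial x_l\le0$ on $K_i$ for all $j\ne l$.

\begin{theorem}\label{tm:sub}
Suppose that every $f_i$ is submodular. Let $\Dt_1,\ldots,\Dt_m$ be arbitrary.
\begin{enumerate}[(i)]
\item For almost every $(c,\tau)\in\re^{n+1}$, the hierarchy for $f+c^Tx+\tau\|x\|^2$ is tight.
\item If $f$ has a unique minimizer $u$, and strict complementarity and the second order sufficient condition hold at $u$, then $f-f_{\min}\in\qs$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first recall why the hierarchy converges, following \cite{Bach} and \cite[Proposition~2.2]{BLMMC}. Let $\pi_i$ be consistent measures on the $K_i$. Let $q_j:(0,1)\to[-1,1]$ be the quantile function of the common marginal of $x_j$, and put $q=(q_1,\ldots,q_n)$. Among all measures with given univariate marginals, the monotone coupling minimizes the integral of a continuous submodular function \cite{Bach}. Hence
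\[
\sum_i\int f_i\,d\pi_i\ge\int_0^1f(q(\theta))\,d\theta\ge f_{\min},
\]
and Lemma~\ref{lm:cons}(ii) gives convergence.

Adding univariate terms preserves submodularity, so (i) follows from Theorem~\ref{tm:main}.

For (ii), let $J=\{j:|u_j|=1\}$. The hypotheses say that $\partial f/\partial x_j(u)\ne0$ for $j\in J$, and that $\nabla^2f(u)$ is positive definite in the other coordinates. Taylor's formula near $u$ and compactness elsewhere give
\[
f-f_{\min}\ge c\Big(\sum_{j\in J}|x_j-u_j|+\|x-u\|^2\Big)\ge t\psi_u\quad\text{on }K
\]
for some $t>0$. So $u$ also minimizes $f-t\psi_u$, with value $f_{\min}$. Its summands $f_i-t\psi_{u,i}$ are submodular, so its hierarchy converges. Theorem~\ref{tm:all}, applied to $f-t\psi_u$, gives $(f-t\psi_u)-f_{\min}+t\psi_u\in\qs$.
\end{proof}

Theorem~\ref{tm:sub} applies to Example~\ref{ex:grid} on every graph, with relaxations whose blocks involve only two variables.

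\section{Sharpness of the conditions}\label{sc:ex}

The following example shows that Theorem~\ref{tm:main} becomes false if $C^1$ is replaced by locally Lipschitz, or if (vi) is used without the product form. It is built on the classical $1{:}3$ resonance of planar maps.

\begin{example}\label{ex:res}
Let $n=m=4$, with indices taken modulo $4$. Put $\Dt_j=\{j-1,j,j+1\}$ and
\[
g_j=x_{j-1}+x_j+x_{j+1}-x_j^2,\qquad G_j=\diag\big(g_j,\ r^2-\|\xdt{j}\|^2\big).
\]
The constraints are concave and archimedean. The vectors $\nabla g_j(0)$ are linearly independent, so $0$ is regular. For $(\lambda,\tau)\in\re^5$, let
\[
\delta_j=-\tau-\lambda_j,\qquad f_j=\lambda_jg_j-\delta_jx_j^2 .
\]
Then $f=\sum_j\lambda_j\nabla g_j(0)^Tx+\tau\|x\|^2$. Thus $(\lambda,\tau)$ are linear coordinates on the space $\mc F$ spanned by $x_1,\ldots,x_4$ and $\|x\|^2$. We claim that there are $r,C_1>0$ such that the following hold on the nonempty open set
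\[
\lambda_j>C_1,\qquad 0<\delta_j<1/4\qquad(j=1,\ldots,4).
\]
\begin{enumerate}[(a)]
\item The unique minimizer is $0$, condition \eqref{smooth} holds with locally Lipschitz $p_j$, and the hierarchy converges.
\item There is $c>0$ with $f_{\min}-f_k^{spa}\ge ck^{-6}$ for all large $k$, and no $C^1$ functions satisfy \eqref{smooth}.
\end{enumerate}

\emph{Proof of (a).}
For $z=(a,b)\in\re^2$, let $Qz=(b,-a-b)$. Then $Q^3=I$, and the forms
\[
q=a^2+ab+b^2,\qquad V=(a-b)(a+2b)(2a+b)
\]
are invariant under $Q$. Put $\phi=V/q$ and $e=a^2\,\partial\phi/\partial b$, both extended by zero at the origin. They are smooth elsewhere and homogeneous of degrees $1$ and $2$. By the invariance of $\phi$,
\[
e+e\circ Q+e\circ Q^2=\nabla\phi^Tv,\qquad
v=\sum_{l=0}^2(Q^lz)_1^2\,Q^{-l}\begin{bmatrix}0\\1\end{bmatrix}
=\begin{bmatrix}a^2+2ab\\-2ab-b^2\end{bmatrix}.
\]
Direct expansion gives $\nabla V^Tv=6q^2$, $\nabla q^Tv=V$ and $4q^3-V^2=27a^2b^2(a+b)^2$. Therefore
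\[
\nabla\phi^Tv=6q-V^2/q^2\ge2q\ge\|z\|^2 .
\]
Let $\theta=(2e\circ Q+e\circ Q^2)/3$ and $p=\phi+\theta$. The function $p$ is locally Lipschitz, and
\[
e\circ Q+\theta\circ Q-\theta=(e+e\circ Q+e\circ Q^2)/3\ge\|z\|^2/3 .
\]
Near $Qz$ we have $D^2\phi=O(1/\|z\|)$ and $D\theta=O(\|z\|)$. So, for $\|z\|\le r$ with $r$ small,
\[
p\big(Qz+(0,b^2)\big)-p(z)=e(Qz)+\theta(Qz)-\theta(z)+O(\|z\|^3)\ge b^2/4 .
\]
For $z=(x_{j-1},x_j)$ we have $(x_j,x_{j+1})=Qz+(0,x_j^2+g_j)$. Hence, for a Lipschitz constant $C_1$ of $p$ on a suitable ball,
\[
p_j\coloneqq p(x_j,x_{j+1})-p(x_{j-1},x_j)\ge x_j^2/4-C_1g_j\quad\text{on }K_j .
\]
Thus $\sum_jp_j=0$ and $f_j+p_j\ge(1/4-\delta_j)x_j^2$ on $K_j$. It follows that $0$ is the unique minimizer, $f_{\min}=0$, and \eqref{smooth} holds. For consistent measures on the $K_j$, the sum $\sum_j\int p_j\,d\pi_j$ telescopes to zero. So the hierarchy converges by Lemma~\ref{lm:cons}(ii).

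\smallskip
\emph{Proof of (b).}
Define a linear functional by
\[
L(x_j)=1/3,\qquad L(x_j^2)=1,\qquad L(x_jx_l)=-1/2\quad(j\ne l),
\]
and $L=0$ on all other monomials. Then $L(g_j)=0$. Let $h\in\mc P_j$. By \eqref{kkt}, $h-\eta g_j$ has no linear part for some $\eta$. It is nonnegative on the surface $g_j=0$ near $0$. So its quadratic part $h_2$ is nonnegative on the plane $x_{j-1}+x_j+x_{j+1}=0$, and
\[
L(h)=L(h_2)=\tfrac12\big(h_2(1,-1,0)+h_2(0,1,-1)+h_2(1,0,-1)\big)\ge0 .
\]
Thus $L$ is a tangent functional, while $L(f)=-\sum_j\delta_j<0$. By Proposition~\ref{pr:dual} and Theorem~\ref{tm:all}, both (S) and (A) fail. The implication from (iii) to (iv) in Theorem~\ref{tm:main} was proved for every objective, so $\liminf_kk^6(f_{\min}-f_k^{spa})>0$. \qed
\end{example}

\section{Conclusions}

For every sparsity pattern and almost every objective with a regular minimizer, the algebraic criterion \eqref{old} of Nie, Qu, Tang and Zhang is equivalent to the pointwise condition \eqref{smooth} on $C^1$ functions. It is also equivalent to convergence at the rate $o(k^{-6})$ and, for constraints in product form, to convergence alone. Example~\ref{ex:res} shows that Lipschitz functions do not suffice, and that convergence alone does not suffice for coupled constraints.

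The proofs give no bound on the order at which the hierarchy becomes tight, and we do not claim that the exponent $6$ is optimal. We also do not know whether the failure in Example~\ref{ex:res} can persist, for some sparsity pattern, under all small perturbations of the constraints.

\end{document}
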